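# The Burn-in Time of Mirror Natural Evolution Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order methods can speed up by learning curvature from function values. The mirror natural evolution strategy (MiNES) does this by projected mirror descent with step size $1/k$, and its inverse covariance $\Sigma_k^{-1}$ is known to approach the Hessian $H$. We ask when this learning starts. For ill-conditioned quadratics in high dimension, we prove that $\Sigma_k^{-1}\approx(1-k_\circ/k)_+H$, so the first $k_\circ$ iterations are lost entirely. During them, MiNES behaves like a sampler for a Gibbs measure of its own objective, at a temperature produced by its own error. We determine $k_\circ$ within a factor of four for a general spectrum, and asymptotically exactly under a single-peak condition. On the cigar function with dimension $d$, condition number $\kappa$ and batch size $b$, it is $\kappa d^3/(27b)$. We also show that a different initialization of the same recursion removes the factor $\kappa$.

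## 1 Introduction

Optimization from function values alone is a standard tool in reinforcement learning and black-box attacks (Salimans et al., 2017; Ilyas et al., 2018). The basic random-direction methods slow down as the condition number grows (Nesterov and Spokoiny, 2017). Evolution strategies counter this by adapting the covariance of their search distribution (Wierstra et al., 2014).

MiNES (Ye, 2023; see also Ye and Zhang, 2019) is such a method with an explicit rate. It averages unbiased Hessian estimates and clips the eigenvalues of the average to an interval $[\tau,\zeta]$. Ye (2023) bounds the squared error by $\widetilde{\mathcal O}(1/k)$. With $\kappa=\zeta/\tau$, that bound falls below $\|H\|^2$ only after at least order $\kappa^2d^3/b$ iterations.

One expects an average of unbiased estimates to improve steadily. However, MiNES draws its samples from its current estimate, so a poor covariance makes the next estimate noisier. *When does MiNES start to learn, and what is its covariance doing until then?*

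We answer this for quadratic objectives, letting $d\to\infty$ and then $\kappa\to\infty$. Our contributions are the following.

1. We prove that $\Sigma_k^{-1}=(1-k_\circ/k)_+H$ up to a vanishing relative error. At iteration $k_\circ$, the average eigenvalue of $H\Sigma_k$ drops abruptly from order $\kappa$ to order one.
2. We give a variational formula for a time $k_*$ with $k_*/4\le k_\circ\le k_*$, and with $k_\circ=k_*$ under a single-peak condition. In general $k_*\asymp\frac{d}{b\tau}\max_j j^2\lambda_j(H)$. For the cigar function, $k_\circ=\kappa d^3/(27b)$.
3. We show that the delay is avoidable. Started at iteration $6d^3/b$ from the smallest allowed covariance, the same recursion needs only $\mathcal O(d^3/b)$ iterations.
4. We show that the lower bound $\Omega(\kappa d^3/b)$ does not depend on the order of limits. It holds for all $\kappa$ polynomial in $d$.

**More Related Literature.** Akimoto (2012) and Beyer (2014) study covariance adaptation with exact natural gradients, where there is no sampling noise. Glasmachers and Krause (2022) prove covariance convergence for a Hessian estimation strategy, without a rate. A recent preprint (arXiv:2612.39859) shows that the variance of evolution-strategy gradients grows with the distance to the solution, and derives upper bounds for Euclidean gradient steps. We know of no earlier result that locates the onset of learning for MiNES.

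Residual-based estimators learn a quadratic much faster (Leventhal and Lewis, 2011; Stich et al., 2016). Our lower bounds therefore concern this algorithm and not the estimation problem.

**Organization.** Section 2 recalls MiNES. Section 3 defines and evaluates $k_*$. Section 4 couples MiNES to a diffusion, Section 5 gives the main results, and Section 6 concludes. All proofs are in the appendices.

## 2 Background and Preliminaries

### 2.1 Mirror Natural Evolution Strategies

Let $f$ be quadratic with Hessian $H$, where $\tau I\preceq H\preceq\zeta I$. MiNES minimizes
$$Q_\alpha(\mu,\Sigma)=f(\mu)+\tfrac{\alpha^2}{2}\big(\operatorname{tr}(H\Sigma)-\log\det\Sigma\big)$$
over $\mu$ and $\Sigma\in\mathcal S=\{\zeta^{-1}I\preceq\Sigma\preceq\tau^{-1}I\}$. Write $P_k=\Sigma_k^{-1}$ and $\mathcal S'=\{\tau I\preceq P\preceq\zeta I\}$. On a quadratic, the covariance update involves neither $\mu$ nor $\alpha$:
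$$P_{k+1}=\Pi_{\mathcal S'}\Big(P_k+\tfrac1k\widetilde G(P_k)\Big),\qquad \widetilde G(P)=\frac1{2b}\sum_{i=1}^b(u_i^\top Au_i)\,P^{1/2}(u_iu_i^\top-I)P^{1/2}-P.\tag{2.1}$$
Here $A=P^{-1/2}HP^{-1/2}$, the $u_i\sim N(0,I_d)$ are fresh at each iteration, and the Frobenius projection $\Pi_{\mathcal S'}$ clips eigenvalues. We have $\mathbb E\,\widetilde G(P)=H-P$.

### 2.2 Notions

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_1$ for the trace norm, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. The batch size $b$ is fixed.

**Scaling.** Dividing $H,P,\tau,\zeta$ by $\tau$ preserves (2.1), so we take $\tau=1$ and $\zeta=\kappa\ge2$. We write
$$H=I+(\kappa-1)B,\qquad 0\preceq B\preceq I,$$
where the sequence $B=B_d$ does not depend on $\kappa$. The scaled time, trace and objective are
$$s=\frac{4bk}{\kappa d^3},\qquad a_k=\frac{\operatorname{tr}(H\Sigma_k)}{\kappa d},\qquad q(\Sigma)=\frac{\operatorname{tr}(H\Sigma)-\log\det\Sigma}{\kappa d}.$$
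Then $\kappa^{-2}\le a_k\le1$, $0\le q\le2$ and $0\le q(\Sigma_k)-a_k\le\kappa^{-1}\log\kappa$.

**Limits.** The symbol $o_d(1)$ denotes a quantity that vanishes as $d\to\infty$ for fixed $\kappa$. The symbol $o(1)$ denotes a quantity with $\lim_{\kappa\to\infty}\limsup_{d\to\infty}|\cdot|=0$. Both are uniform in the starting matrix and over the stated range of times.

## 3 Gibbs Measures of the Objective Function

Let $X$ be uniform on $\mathcal K_d=\{X=X^\top:0\preceq X\preceq I_d\}$, and define
$$\psi_d(\beta)=-d^{-2}\log\mathbb E\exp\big(-\beta d\operatorname{tr}(BX)\big),\qquad\beta\ge0.$$
These functions are concave, nondecreasing and $1$-Lipschitz. Except in Theorems 9 and 10, **we assume that $\psi_d$ converges to a nonzero function $\psi$.** Every sequence with $\liminf\operatorname{tr}B/d>0$ has such a subsequence, by compactness and the proof of Proposition 2.

Let $e$ be the left derivative of $\psi$, and set
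$$s_*=\max_{\beta>0}\beta\,e(\beta)^2,\qquad k_*=\frac{s_*\kappa d^3}{4b}.\tag{3.1}$$
Let $\beta_*$ be the smallest maximizer. We call the spectrum *single-peaked* if $\beta e(\beta)^2$ is strictly increasing on $(0,\beta_*]$. In that case $e$, being nonincreasing, is continuous there. For $s\le s_*$ we then let $\beta_s\le\beta_*$ be the solution of $\beta e(\beta)^2=s$.

**Intuition Behind $k_*$.** This paragraph is heuristic. The noise in (2.1) has the shape of the Hessian of the mirror map $-\log\det$, and its size is proportional to $a_k$. So $\Sigma_k$ should follow the Gibbs law $\exp(-\beta d^2q)$ with inverse temperature $\beta=s/a_k^2$. Under that law $a_k\approx e(\beta)$. The two relations are consistent only if $s=\beta e(\beta)^2$. A noisy state can therefore sustain itself until $s=s_*$, and no longer.

### 3.1 Cigar Case

The cigar function has one small Hessian eigenvalue and $d-1$ equal large ones. With $\tau$ and $\zeta$ set to these two values, $I-B$ has rank one.

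**Proposition 1.** *If $\operatorname{rank}(I-B)/d\to0$, then $e(\beta)=\frac12-\frac\beta8$ for $\beta\le2$. The spectrum is single-peaked, $\beta_*=4/3$, and $k_*=\kappa d^3/(27b)$.*

### 3.2 General Spectrum

**Proposition 2.** *We have $e(\beta)\le\min\{1,1/(2\beta)\}$, and the maximum in (3.1) is attained. With $W_d=\max_j(j/d)^2\lambda_j(B)$ and an absolute constant $c_0>0$,*
$$c_0\limsup_d W_d\le s_*\le2\liminf_d W_d.$$

In the original units, this gives $k_*\asymp\frac d{b\tau}\max_jj^2\lambda_j(H)$ for large $\kappa$ and $d$.

## 4 Diffusion Limit of MiNES

### 4.1 Description of the Diffusion

Define probability measures on $\mathcal S$ and a squared gradient by
$$\pi_\beta(d\Sigma)\propto e^{-\beta d^2q(\Sigma)}\det(I-\Sigma)^2\det(\Sigma-I/\kappa)^2\,d\Sigma,\qquad\Gamma(F)=\|\Sigma^{1/2}\nabla F\,\Sigma^{1/2}\|^2.$$
The two determinants form a weak barrier that stands in for the projection.

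Fix $0<s_0<S$. Start (2.1) at iteration $k_0=\lceil s_0\kappa d^3/(4b)\rceil$ from a deterministic matrix, and cut time into blocks of $n=\lceil d^{3/2}\rceil$ iterations. On a block that begins at iteration $\underline k$ and scaled time $\underline s$, put
$$\bar a=\mathbb E\,a_{\underline k},\qquad\beta=\underline s/\bar a^2,\qquad r=\kappa\bar a^2/\underline s^2.$$
These coefficients are deterministic. Let $W$ be symmetric matrix Brownian motion with $\mathbb E\langle W_s,M\rangle^2=2s\|M\|^2$ for symmetric $M$. Consider
$$d\hat P=\frac{H-\hat P}{\underline s}\,ds+\sqrt{\frac rd}\,\hat P^{1/2}\,dW\,\hat P^{1/2}+\frac{2r}{d}\phi(\hat P)\,ds,\qquad\phi(p)=\frac p{p-1}-\frac{\kappa p}{\kappa-p}.\tag{4.1}$$
We start $\hat\Sigma=\hat P^{-1}$ from $(1-1/d)\Sigma_{k_0}+\Xi/d$, where $\Xi$ has a smooth density with compact support in the interior of $\mathcal S$.

For a law $\rho$ on $\mathcal S$, define
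$$\mathcal H(\rho)=d^{-2}\,\mathrm{KL}(\rho\,\|\,\pi_0),\qquad\mathcal I_\beta(\rho)=d^{-3}\int\Gamma\Big(\log\frac{d\rho}{d\pi_\beta}\Big)d\rho.$$
We write $\mathcal H$ and $\mathcal I$ for their values at the law of $\hat\Sigma_s$ and the current $\beta$. We also write $\bar q(s)=\mathbb E\,q(\hat\Sigma_s)$.

**Lemma 3.** *The solution of (4.1) stays in the interior of $\mathcal S'$. The functions $\mathcal H$ and $\bar q$ are absolutely continuous, and*
$$\mathcal H'=-r\mathcal I-\beta\bar q',\qquad|\bar q'|\le r\sqrt{\mathcal I}.$$

**Lemma 4.** *For fixed $\kappa,s_0,S$, the two processes can be coupled so that, for $s\le S$ and $k=\lfloor s\kappa d^3/(4b)\rfloor\ge k_0$,*
$$\operatorname{Var}(a_k)=o_d(1),\qquad\mathbb E\|P_k-\hat P_s\|^2=o_d(1)\,d,\qquad\bar a=\frac{\mathbb E\operatorname{tr}(H\hat\Sigma_s)}{\kappa d}+o_d(1).$$

### 4.2 Relation to Existing Work

Equation (4.1) is a mirror Langevin diffusion (Zhang et al., 2020; Chewi et al., 2020). With $H=I$, constant coefficients and no barrier, it is the matrix Kesten process of Gautié et al. (2021), whose stationary law is inverse Wishart; see also Rider and Valkó (2016). The view of stochastic gradient noise as a temperature is also familiar (Mandt et al., 2017).

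The delay studied here arises from two further features: the constraint set, and the dependence of the temperature on the state. To analyze them, we follow the entropy production method of Guo et al. (1988). The coupling in Lemma 4 uses an inequality of Tanaka (1979).

## 5 Convergence Analysis

The run has two stages: a noisy stage in which $a_k$ is of order one, and a learning stage in which it is of order $1/\kappa$. The diffusion mixes very slowly in directions where $\Sigma$ is small. The first lemma shows that these directions can be ignored.

**Lemma 5.** *Fix $M\ge1$ and $\delta\in(0,1)$. Uniformly over laws $\rho$ with a smooth positive density and $\mathcal H(\rho)\le M$:*

- *(a) $\mathcal H(\rho)\ge\psi(\beta)-\beta\,\mathbb E_\rho q-o(1)$ for $0\le\beta\le M$.*
- *(b) $\mathbb E_\rho\operatorname{tr}\Sigma^{-1}=o(1)\,\kappa d$.*
- *(c) If $1/M\le\beta\le M$ and $\mathcal I_\beta(\rho)\le\kappa^{-1/2}$, then $\mathbb E_\rho q\le e((1-\delta)\beta)+o(1)$.*

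Next we locate the end of the noisy stage. Take $s_0=\kappa^{-9}$, $s_1=2\kappa^{-9}$, $S>2s_*$, and
$$c=\min\{\psi(1)/(2+2\beta_*),\ s_*/20\}.$$
Let $s_\circ$ be the first time in $[s_1,S]$ with $\bar q\le c$, or $S$ if there is none.

**Lemma 6.** *On $[s_1,s_\circ]$ we have $\mathcal H\le S/c+o(1)$. Moreover,*
$$s_*/4-o(1)\le s_\circ\le s_*+o(1).$$
*If the spectrum is single-peaked, then $s_\circ=s_*+o(1)$, and $\bar q(s)=e(\beta_s)+o(1)$ on compact subsets of $(0,s_*)$.*

The learning stage is governed by $y(s)=d^{-1}\mathbb E\operatorname{tr}\big(H(\hat\Sigma_s+\hat P_s/\kappa^2)\big)$.

**Lemma 7.** *Fix $\kappa$ and any $0<s_0<S$. Then $r\le y^2/(\kappa s^2)+o_d(1)$. For large $d$, we have $sy'\le-y^2/4$ whenever $10\le y\le\kappa s/2$.*

Together, these lemmas give the main result.

**Theorem 8.** *Run (2.1) from any $\Sigma_1\in\mathcal S$. Fix $S>\max\{1,2s_*\}$ and $\delta\in(0,1)$. There is a possibly random $k_\circ\in[k_*/4,k_*]$ such that the following hold for each $k$ with $1/S\le s\le S$.*

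1. *The Hessian estimate satisfies*
$$\mathbb E\,\big\|\Sigma_k^{-1}-(1-k_\circ/k)_+H\big\|^2=o(1)\,\|H\|^2.$$
2. *With probability $1-o(1)$,*
$$\operatorname{tr}(H\Sigma_k)\ge c\kappa d/2\ \text{ if }k\le(1-\delta)k_\circ,\qquad\operatorname{tr}(H\Sigma_k)\le11d/\delta\ \text{ if }k\ge(1+\delta)k_\circ.$$
3. *If the spectrum is single-peaked, one can take $k_\circ=k_*$, and $\mathbb E|a_k-e(\beta_s)|=o(1)$ for $k\le(1-\delta)k_*$.*

**Remark.** On the cigar, the relative error $\|\Sigma_k^{-1}-H\|/\|H\|$ tends to $\min\{1,\kappa d^3/(27bk)\}$. The scaled trace $a_k$ slides from $1/2$ to $1/3$ along the curve $s=4a^2(1-2a)$, and then falls to zero.

**Remark.** The local rate for the mean in Ye (2023) is governed by the condition number of $H\Sigma_k$. We always have $\lambda_d(H\Sigma_k)\le\lambda_d(H)$ when $\tau=1$. By part 2, this condition number is therefore at least $c/2$ times that of $H$ before $k_\circ$.

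The delay comes from the history of the run, since the same step sizes also admit a state with little noise.

**Theorem 9.** *Fix $\kappa$ and $R>1$. Start (2.1) at iteration $k_0=\lceil6d^3/b\rceil$ from $\Sigma_{k_0}=I/\zeta$. Then for $k_0\le k\le Rk_0$,*
$$\mathbb E\|\Sigma_k^{-1}-H\|^2\le\big(6k_0/k+o_d(1)\big)\,\zeta^2d.$$

Finally, a separate argument covers condition numbers much larger than the dimension, without the sharp constant.

**Theorem 10.** *Let $2\le\kappa\le d^{C_0}$ for a fixed $C_0$, and let at least half of the eigenvalues of $H$ be at least $\zeta/2$. Run (2.1) from any $\Sigma_1\in\mathcal S$. For an absolute constant $c_2>0$, with probability tending to one as $d\to\infty$,*
$$\operatorname{tr}(H\Sigma_k)\ge c_2\kappa d\qquad\text{for all }2\le k\le c_2\kappa d^3/b.$$

## 6 Conclusion

With step size $1/k$, MiNES first enters a state in which its error sustains its noise. It keeps no useful Hessian estimate until that state disappears, at a time that can be computed from the spectrum.

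Our results are limited to quadratics, and Theorem 8 takes $d\to\infty$ before $\kappa\to\infty$. We have verified the single-peak condition only for the spectra of Proposition 1. Whether $k_\circ=k_*$ holds without that condition remains open.

## Appendix A. Some Useful Lemmas

**Lemma 11** (matrix beta law; Muirhead, 1982, Chapters 2–3). *Let $X$ be uniform on $\mathcal K_d$.*

- *$X$ has the law of $NN^\top$, where $N$ is uniform on the spectral-norm unit ball of $\mathbb R^{d\times(d+1)}$.*
- *$X$ has the law of the $d\times d$ corner of a uniformly random projection of rank $d+1$ in $\mathbb R^{2d+2}$.*
- *The compression $Y$ of $X$ to a fixed subspace of codimension $m$ has density proportional to $(\det Y\det(I-Y))^{m/2}$.*

**Lemma 12** (entropy inequality). *For bounded $F$, $\mathrm{KL}(\rho\|\pi)\ge\mathbb E_\rho F-\log\mathbb E_\pi e^F$. In particular, $\rho(E)\le(\mathrm{KL}(\rho\|\pi)+\log2)/\log(1/\pi(E))$ for every event $E$.*

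**Lemma 13** (HWI inequality; Otto and Villani, 2000; Ambrosio et al., 2008, Sections 9.4 and 10.4). *Let $\pi$ have a log-concave density on an open convex set of diameter $D$, and let $\rho=h\pi$ with $h$ smooth and positive. Then*
$$\mathrm{KL}(\rho\|\pi)\le D\,\big(\mathbb E_\rho\|\nabla\log h\|^2\big)^{1/2}.$$

**Lemma 14.** *Let $N/d\to\infty$ and $V=N^{-1/2}\sum_{i\le N}(u_iu_i^\top-I)$. Then $V$ can be coupled with a matrix $G$ distributed as $W_1$ so that $\mathbb E\|V-G\|^2=o_d(1)d^2$.*

*Proof.* The spectra of $V/\sqrt d$ and $G/\sqrt d$ both converge to the semicircle law (Bai and Yin, 1988, and Wigner's theorem). Since $\mathbb E\|V\|^2=\mathbb E\|G\|^2=d(d+1)$, they also converge in mean squared Wasserstein distance. Both laws are orthogonally invariant, so we may give the ordered eigenvalues the same Haar eigenvectors. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 2

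Take $B$ diagonal with entries $b_j=\lambda_j(B)$. Then $\psi_d'(\beta)=d^{-1}\sum_jb_j\mathbb EX_{jj}$, where the expectation is under the tilted law.

By Lemma 11, $X_{jj}$ is the squared length of row $j$ of $N$. Given the other rows and the direction of this row, its length has density proportional to $t^de^{-\beta db_jt^2}$ on an interval starting at zero. Hence $b_j\mathbb EX_{jj}\le\gamma:=(d+1)/(2\beta d)$. It follows that $\psi_d'(\beta)\le\gamma$ and
$$\psi_d'(\beta)\le\frac1d\sum_j\min\{b_j,\gamma\}\le\int_0^\infty\min\{W_d/x^2,\gamma\}\,dx=2\sqrt{W_d\gamma}.$$
Concavity gives $e(\beta)\le\liminf_d\psi_d'(\beta')$ for every $\beta'<\beta$, which proves both upper bounds. The maximum in (3.1) is attained because $\beta e(\beta)^2$ is upper semicontinuous and vanishes at $0$ and $\infty$.

For the lower bound, write $X_{ii}=|\Pi v_i|^2$, where $\Pi$ has rank $d+1$ and the $v_i$ are Haar orthonormal in $\mathbb R^{2d+2}$. For $i\le(d+1)/2$, the complement of $v_1,\dots,v_{i-1}$ meets the range of $\Pi$ in dimension at least $d/2+1$. Concentration on the sphere then gives $\mathbb E[e^{-dX_{ii}}\mid v_1,\dots,v_{i-1}]\le e^{-c'd}$ for large $d$.

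Using the first $\lceil j/2\rceil$ indices, we get $\psi_d(1/b_j)\ge c'j/(2d)$. On the other hand, $\psi(\beta)=\int_0^\beta e\le2\sqrt{s_*\beta}$. Choose $j$ attaining $W_d$, along a subsequence on which $W_d\to\limsup W_d>0$. Then $1/b_j\le1/W_d$ is bounded, so the two inequalities give $\limsup W_d\le16s_*/c'^2$. ∎

### B.2 Proof of Proposition 1

Replacing $B$ by $I$ changes $\psi_d$ by $o_d(1)$. The tilted eigenvalue density is then proportional to $\prod_{i<j}|x_i-x_j|\,e^{-\beta d\sum_ix_i}$ on $[0,1]^d$. Its empirical measure converges to the unique minimizer of $\beta\int x\,d\nu-\frac12\iint\log|x-y|\,d\nu\,d\nu$ (Ben Arous and Guionnet, 1997; Hiai and Petz, 2000, Chapter 5).

Let $\nu_0$ be the arcsine law on $[0,1]$. On this interval its logarithmic potential is constant, and $\int\log|x-y|\,(\frac12-y)\,\nu_0(dy)=x-\frac12$. For $\beta\le2$, the probability measure $(1+\beta(\frac12-y))\nu_0(dy)$ therefore satisfies the optimality condition. Its mean is $\frac12-\frac\beta8$.

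On $[0,2]$, the function $\beta(\frac12-\frac\beta8)^2$ increases strictly up to its maximum $4/27$ at $\beta=4/3$. For $\beta\ge2$, Proposition 2 gives $\beta e(\beta)^2\le1/8<4/27$. ∎

## Appendix C. Proofs of Section 4

### C.1 Proof of Lemma 3

Write $\pi_\beta\propto e^{-V}$. Since $r\beta=\kappa/\underline s$, the drift in (4.1) equals $(r/d)\nabla V(\hat\Sigma)$. Itô's formula gives
$$d\hat\Sigma=\frac rd\big((d+1)\hat\Sigma-\hat\Sigma\nabla V\hat\Sigma\big)ds-\sqrt{\frac rd}\,\hat\Sigma^{1/2}dW\hat\Sigma^{1/2}.\tag{C.1}$$
The divergence of $\Sigma\mapsto\Sigma M\Sigma$ is $(d+1)\operatorname{tr}(M\Sigma)$. So on each block the generator is
$$F\mapsto\tfrac rd\,e^V\operatorname{div}\big(e^{-V}\Sigma\,\nabla F\,\Sigma\big).$$
It is symmetric in $L^2(\pi_\beta)$, with Dirichlet form $\frac rd\int\Gamma(F)\,d\pi_\beta$.

The density of $\pi_\beta$ is bounded by a constant times the squared distance to $\partial\mathcal S$. A cutoff at distance $\varepsilon$ from the boundary thus has energy $\mathcal O(\varepsilon)$. Hence the form is conservative and its domain contains the Lipschitz functions (Fukushima et al., 2011, Section 1.6).

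The relative density of the law of $\hat\Sigma_s$ is bounded, and by ellipticity it is smooth and positive after the initial time. The entropy production identity (Bakry et al., 2014, Section 5.2) gives $(\mathcal H+\beta\bar q)'=-r\mathcal I$ on each block. The bound on $\bar q'$ follows from Cauchy–Schwarz and $\Gamma(q)=\|A-I\|^2/(\kappa d)^2\le1/d$. ∎

### C.2 Proof of Lemma 4

Here $C$ depends on $\kappa,b,s_0,S$. We have $k\asymp d^3$ and $r\le C$, and a block has scaled length $\Delta\asymp d^{-3/2}$.

*Step 1: concentration.* In every fixed $L^p$, both $u^\top Mu$ and $\|M(uu^\top-I)\|$ are $\mathcal O(\sqrt d\,\|M\|)$. Also, $P^{\pm1/2}$ is Lipschitz on $\mathcal S'$. Hence, using the same $u_i$ for $P$ and $P'$,
$$\mathbb E\|\widetilde G(P)\|^{16}\le Cd^{32},\qquad\mathbb E\|\widetilde G(P)-\widetilde G(P')\|^2\le Cd^3\|P-P'\|^2.\tag{C.2}$$
The projection is nonexpansive, so one step multiplies $\mathbb E\|P-P'\|^2$ by at most $1+Cd^3/k^2$. The product of these factors is bounded. Thus $P\mapsto\mathbb E[a_K\mid P_k=P]$ is $Cd^{-1/2}$-Lipschitz.

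The differential of $(u_i)\mapsto\widetilde G$ has norm at most $C(\sqrt d+\max_i|u_i|)^3$. By the Gaussian Poincaré inequality, each increment of the Doob martingale of $a_K$ has variance at most $Cd^2/k^2$. Summing gives $\operatorname{Var}(a_K)\le C/d$.

*Step 2: boundary terms.* View $P$ as a right-continuous step function of $s$. Write $dP=dY+d\Lambda$, where $Y$ sums the increments $\widetilde G/k$ and $\Lambda$ sums the projection corrections. Likewise write $d\hat P=d\hat Y+d\hat\Lambda$, where $d\hat\Lambda$ is the last term of (4.1). For every $P^\circ\in\mathcal S'$,
$$\langle P-P^\circ,d\Lambda\rangle\le0,\qquad\langle\hat P-P^\circ,d\hat\Lambda\rangle\le C\,ds.\tag{C.3}$$
The first inequality characterizes the projection. The second follows from $(p-p^\circ)\phi(p)\le2\kappa^2$ for $p\in(1,\kappa)$ and $p^\circ\in[1,\kappa]$.

The terms $dY$ and $d\hat Y$ increase the expected squared distance to $P^\circ$ at rate at most $Cd$. This has two consequences.

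- Take $P^\circ$ to be the value at the start of a block. Then within the block each process moves by at most $C\Delta d=o_d(1)$ in mean square.
- Take $P^\circ=\frac{\kappa+1}2I$, and apply (C.3) to $P^\circ+\frac{\kappa-1}2\operatorname{sign}(d\Lambda)$, and similarly for $\hat\Lambda$. Then over the whole run,
$$\mathbb E\int\big(\|d\Lambda\|_1+\|d\hat\Lambda\|_1\big)\le Cd.\tag{C.4}$$

*Step 3: one block.* Couple the $nb$ Gaussian vectors of a block with the Brownian increment $\sqrt\Delta\,G$ by Lemma 14, independently across blocks. Let $U=P-\hat P$. Let $Z$ and $K$ be the increments of $Y-\hat Y$ and $\Lambda-\hat\Lambda$ since the start of the block. The subscripts $0$ and $1$ denote its start and end.

In the martingale parts, freeze $P$, $\hat P$ and $k$ at their initial values, and replace $u_i^\top Au_i$ by $\kappa d\bar a$. By Steps 1–2 and orthogonality of martingale increments, the mean squared error is $o_d(1)\Delta d$. Up to a further error of that size from Lemma 14, the martingale part of $Z_1$ is
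$$\sqrt{r\Delta/d}\,\big(P_0^{1/2}GP_0^{1/2}-\hat P_0^{1/2}G\hat P_0^{1/2}\big).$$
Its second moment is at most $C\Delta\,\mathbb E\|U_0\|^2$. The drift part is $-(\Delta/\underline s)U_0$, with mean squared error $o_d(1)\Delta^2d$. Therefore
$$\mathbb E\|U_0+Z_1\|^2\le(1+C\Delta)\,\mathbb E\|U_0\|^2+o_d(1)\Delta d.$$

*Step 4: summation.* Since $\|K_1\|^2\le2\int\langle K,dK\rangle$, we have Tanaka's inequality
$$\|U_1\|^2\le\|U_0+Z_1\|^2+2\int\langle U,dK\rangle+2\int\langle Z_1-Z,dK\rangle.$$
The middle term is at most $C\Delta$ by (C.3).

Burkholder's inequality and (C.2) give $\mathbb E\sup\|Z\|^{16}\le Cd^{-4}$. So $\sup\|Z\|\le d^{-1/8}$ outside an event of probability $Cd^{-2}$, and on that event we use $\|U_1\|^2\le\kappa^2d$. Thus
$$\mathbb E\|U_1\|^2\le(1+C\Delta)\,\mathbb E\|U_0\|^2+o_d(1)\Delta d+4d^{-1/8}\,\mathbb E\int\|dK\|_1.$$
Initially $\|U\|^2\le C/d$. Gronwall's lemma and (C.4) give $\mathbb E\|U\|^2=o_d(1)d$ at block ends, and Step 2 extends this to all times. The claim on $\bar a$ follows because $a_k$ is a $Cd^{-1/2}$-Lipschitz function of $P_k$. ∎

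## Appendix D. Proofs of Section 5

### D.1 Proof of Lemma 5

Let $1/\kappa\le\varepsilon\le\theta\le1/2$. Let $x_1,\dots,x_m$ be the eigenvalues of $\Sigma$ below $\varepsilon$. Let $\mathcal F$ be the $\sigma$-field generated by them and their eigenspaces, and let $\Sigma'$ be the restriction of $\Sigma$ to the orthogonal complement.

By Weyl's integration formula, under $\pi_0$ the conditional density of $\Sigma'$ given $\mathcal F$ is proportional to
$$g=\det(I-\Sigma')^2\det(\Sigma'-I/\kappa)^2\prod_{i\le m}\det(\Sigma'-x_iI),\qquad\varepsilon I\prec\Sigma'\prec I.$$
Since $q$ is convex, every $\pi_\beta(\cdot\mid\mathcal F)$ is log-concave.

*Step 1: conditional free energy.* We claim that on $\{m\le\theta d\}$, for large $d$,
$$\Big|d^{-2}\log\mathbb E_{\pi_0}\big[e^{-\beta d^2q}\mid\mathcal F\big]+\psi_d(\beta)\Big|\le C(1+\beta)\,\theta\log\frac1\theta,\tag{D.1}$$
where $C$ is absolute.

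Write $\Sigma'=\varepsilon I+(1-\varepsilon)Y$ with $Y\in\mathcal K_{d-m}$, and let $B'$ be the corresponding compression of $B$. Then $q=\operatorname{tr}(B'Y)/d+\mathcal O(\theta\log(1/\theta))$.

The map $Y\mapsto\frac\theta2I+(1-\theta)Y$ has Jacobian $e^{-\mathcal O(\theta d^2)}$ and changes $\operatorname{tr}(B'Y)$ by at most $\theta d$. On its image $g\ge(\theta/4)^{(m+4)d}$, while $g\le1$ everywhere. So deleting $g$ changes $d^{-2}\log\int g\,e^{-\beta d\operatorname{tr}(B'Y)}dY$ by at most the error in (D.1). This includes the normalizing integral at $\beta=0$.

The same argument applies to the weight $(\det Y\det(I-Y))^{m/2}$ of Lemma 11. Compressing $X$ changes $\operatorname{tr}(BX)$ by at most $2m$. This proves (D.1).

Taking $\varepsilon=\theta=1/\kappa$ makes $\mathcal F$ trivial, and Lemma 12 then gives (a).

*Step 2: few small eigenvalues.* Under $\pi_0$, the unnormalized eigenvalue density is at most $\varepsilon^{m(m-1)/2}$. Its integral is at least $e^{-Cd^2}$ by Jensen's inequality. Hence $\pi_0(m>\theta d)\le e^{Cd^2}\varepsilon^{\theta^2d^2/4}$.

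By Lemma 12, there is $\varepsilon=\varepsilon(\theta,M)\le\theta$ such that $\rho(m>\theta d)\le\theta$ for all large $\kappa$ and $d$. Then $\mathbb E_\rho\operatorname{tr}\Sigma^{-1}\le(2\theta\kappa+1/\varepsilon)d$. Since $\theta$ is arbitrary, (b) follows.

*Step 3: conditional equilibrium.* We have $\Gamma(F)\ge\varepsilon^2\|\nabla_{\Sigma'}F\|^2$, and the domain of $\Sigma'$ has diameter at most $\sqrt d$. Lemma 13 and Jensen's inequality give
$$\mathbb E_\rho\,\mathrm{KL}\big(\rho(\cdot\mid\mathcal F)\,\|\,\pi_\beta(\cdot\mid\mathcal F)\big)\le d^2\sqrt{\mathcal I_\beta(\rho)}/\varepsilon.\tag{D.2}$$
On $\{m\le\theta d\}$, apply Lemma 12 conditionally with $F=\delta\beta d^2q$, and use (D.1) at $\beta$ and $(1-\delta)\beta$. Elsewhere use $q\le2$. This yields
$$\mathbb E_\rho q\le\frac{\psi_d(\beta)-\psi_d((1-\delta)\beta)+C_M\theta\log(1/\theta)+\kappa^{-1/4}/\varepsilon}{\delta\beta}+2\theta.$$
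Let $d\to\infty$, then $\kappa\to\infty$, then $\theta\to0$. Concavity of $\psi$ gives (c). ∎

### D.2 Proof of Lemma 6

*Step 1: the start is forgotten.* On $[s_0,s_1]$ we have $\beta\le2\kappa^{-5}$ and $\int r\,ds\ge\kappa^6/5$. Inequality (D.2) with $\varepsilon=1/\kappa$ gives $\mathcal H\le\kappa\sqrt{\mathcal I}+2\beta$.

For large $\kappa$, whenever $\mathcal H\ge1/\kappa$ we thus have $\sqrt{\mathcal I}\ge\mathcal H/(2\kappa)\ge2\beta$. Lemma 3 then gives $\mathcal H'\le-r\mathcal I/2\le-r\mathcal H^2/(8\kappa^2)$. Hence $\mathcal H(s_1)\le1/\kappa$, whatever the initial entropy. By Lemma 5(a), $\bar q(s_1)\ge\psi(1)-o(1)>c$.

*Step 2: a free energy inequality.* Work on $[s_1,s_\circ]$, and put $\hat\beta=s/\bar q^2$. Lemma 4 gives $|\bar q-\bar a|\le\kappa^{-1}\log\kappa+o_d(1)$. So $\hat\beta-\beta=o(1)$, and
$$r(\hat\beta-\beta)^2\le C\kappa^{-1}\log^2\kappa+o_d(1)=o(1).$$
By Lemma 3,
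$$\Big(\mathcal H-\frac s{\bar q}\Big)'=-r\mathcal I+(\hat\beta-\beta)\bar q'-\frac1{\bar q}\le-\frac{r\mathcal I}2-\frac1{\bar q}+o(1).$$
Integrating, we obtain
$$\mathcal H(s)-\frac s{\bar q(s)}+\int_{s_1}^s\Big(\frac{r\mathcal I}2+\frac1{\bar q}\Big)dv\le o(1).$$
This proves the bound on $\mathcal H$. Since $r\ge\kappa c^2/(2S^2)$, it also gives $\int_{s_1}^{s_\circ}\mathcal I\,dv=\mathcal O(1/\kappa)$.

Define $\Phi_s(\gamma)=\psi(\gamma)-2\sqrt{\gamma s}$. Lemma 5(a) at $\hat\beta$ gives
$$\Phi_s(\hat\beta(s))\le-\int_{s_1}^s\frac{dv}{\bar q(v)}+o(1).\tag{D.3}$$

*Step 3: upper bound.* Fix $\delta\in(0,1)$. Outside a set of times of measure $o(1)$, we have $\mathcal I\le\kappa^{-1/2}$. At the remaining times in $[\delta,s_\circ]$, Lemma 5(c) gives, with $\beta'=(1-\delta)\beta$,
$$(1-\delta)s=\beta'\bar q^2+o(1)\le\beta'e(\beta')^2+o(1).\tag{D.4}$$
The right side is at most $s_*+o(1)$. Since $\delta$ is arbitrary, $s_\circ\le s_*+o(1)$. In particular $\bar q(s_\circ)=c$.

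*Step 4: lower bound.* If $\hat\beta(s_\circ)\le\beta_*$, then Lemma 5(a) and Step 2 would give
$$\psi(1)-c-o(1)\le\mathcal H(s_\circ)\le\beta_*c+o(1),$$
contrary to the choice of $c$. Since $\hat\beta(s_1)=o(1)$, there is a first time $s'\le s_\circ$ at which $\hat\beta=\beta_*$. At that time (D.3) gives
$$2\sqrt{\beta_*s'}\ge\psi(\beta_*)-o(1)\ge\beta_*e(\beta_*)-o(1).$$
Hence $s'\ge s_*/4-o(1)$.

*Step 5: the single-peaked case.* Let $s\le\min\{s',s_*\}$. At the times where (D.4) holds, it implies $\hat\beta(s)\ge\beta_{(1-\delta)s}-o(1)$. Now $1/\bar q=\sqrt{\hat\beta/s}$, and $\sqrt{\beta_v/v}=1/e(\beta_v)$ is bounded. Letting $\delta\to0$, we get
$$\int_{s_1}^s\frac{dv}{\bar q(v)}\ge\int_0^s\sqrt{\beta_v/v}\,dv-o(1).$$

Since $\partial_\gamma\Phi_s=e(\gamma)-\sqrt{s/\gamma}$, the unique minimizer of $\Phi_s$ on $[0,\beta_*]$ is $\beta_s$. By the envelope theorem, the last integral equals $-\Phi_s(\beta_s)$. So (D.3) becomes
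$$\Phi_s(\hat\beta(s))\le\Phi_s(\beta_s)+o(1).$$
By compactness, $\hat\beta(s)=\beta_s+o(1)$ uniformly. This forces $s'\ge s_*-o(1)$ and gives $\bar q=\sqrt{s/\hat\beta}=e(\beta_s)+o(1)$ on compact subsets of $(0,s_*)$. ∎

### D.3 Proof of Lemma 7

Let $m=\mathbb E\operatorname{tr}(H\hat\Sigma)/d$, so that $y-1\le m\le y$. Lemma 4 gives $r=m^2/(\kappa s^2)+o_d(1)$.

Since $(\kappa^{-2}-p^{-2})\phi(p)\le2$, the barrier contributes at most $o_d(1)$ to $y'$. Using (4.1), (C.1) and $\mathbb E\operatorname{tr}\big((H\hat\Sigma)^2\big)\ge dm^2$, we find
$$sy'\le1+m-m^2+\frac{m^3}{\kappa s}+o_d(1).$$
For $10\le y\le\kappa s/2$, this is at most $2+m-m^2/2\le-y^2/4$. ∎

### D.4 Proof of Theorem 8

Condition on $P_{k_0}$. Let $k_\circ$ be $s_\circ\kappa d^3/(4b)$ clipped to $[k_*/4,k_*]$, or $k_*$ in the single-peaked case. By Lemma 6, its scaled time is $s_\circ+o(1)$.

We have $y(s_\circ)\le c\kappa+1<\kappa s_\circ/2$. Lemma 7 therefore gives
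$$y(s)\le\max\{10,\ 4/\log(s/s_\circ)\}\qquad\text{for }s>s_\circ.\tag{D.5}$$
Before $s_\circ$ we have $\bar q\ge c$. Parts 2 and 3 now follow from Lemmas 4 and 6 and Chebyshev's inequality.

For part 1, note that $\|H\|^2\asymp\kappa^2d$, because $\psi_d(1)\le\operatorname{tr}B/d$. Also $\|\hat P\|^2\le\kappa\operatorname{tr}\hat P$. So Lemma 5(b) settles the range $s\le s_\circ$.

Next fix a small $\epsilon>0$ and put $s_2=(1+\epsilon)s_\circ$. Since $(1-p^{-2})\phi(p)\le2$, equations (4.1) and (C.1) give, for $s\ge s_\circ$,
$$\frac{d}{ds}\,\mathbb E\operatorname{tr}(\hat P+\hat\Sigma)\le(\kappa/\underline s+6r)\,d\le C\kappa d,$$
where $C$ does not depend on $\kappa$. Hence $\mathbb E\|\hat P_s\|^2\le(C\epsilon+o(1))\kappa^2d$ on $[s_\circ,s_2]$.

For $s\ge s_2$, let $M_s=(1-s_2/s)H+(s_2/s)\hat P_{s_2}$. This matrix lies in $\mathcal S'$ and solves $M'=(H-M)/s$. Itô's formula and (C.3) give
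$$\frac d{ds}\,\frac{\mathbb E\|\hat P_s-M_s\|^2}{\kappa^2d}\le r+o_d(1).$$
By (D.5) and Lemma 7, $r=o(1)$ on $[s_2,S]$. Let $\epsilon\to0$ and apply Lemma 4. ∎

### D.5 Proof of Theorem 9

Take $s_0=24/\kappa$. Initially $y\le2+o_d(1)$, and $\kappa s/2\ge12$ throughout. By Lemma 7, $y\le10$ and $r\le100/(\kappa s^2)+o_d(1)$.

Put $D=\mathbb E\|\hat P_s-H\|^2/(\kappa^2d)$. Itô's formula and (C.3) give $D'\le-2D/s+r+o_d(1)$. Hence
$$D\le(s_0/s)^2+100/(\kappa s)+o_d(1)\le6s_0/s+o_d(1).$$
Lemma 4 transfers this bound to $P_k$. ∎

### D.6 Proof of Theorem 10

Let $J=\lceil\log_2\kappa\rceil$ and $\epsilon=1/(J+1)$. For $0\le j\le J$ and $z=4^j$, define
$$L(z)=\frac1d\log\det(I+P/z),\qquad F_j=L(z)+\frac{\operatorname{tr}P^{-1}}{(1+z)d},\qquad\gamma_j=128\cdot2^{-j}+\epsilon(J+1-j).$$
The scalar function defining $F_j$ decreases on $(0,1]$ and increases on $[1,\infty)$. So projecting a positive definite matrix onto $\mathcal S'$ does not increase $F_j$.

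We show that $F_j\le\gamma_j$ for all $j$ throughout the stated range. This suffices. Indeed, $F_0\le129$ forces at least $3d/4$ eigenvalues of $P$ to be at most $e^{516}$. Then $\operatorname{tr}A\ge c_1\kappa d$ for an absolute constant $c_1\in(0,1)$, and we take $c_2=c_1^2/4$.

The bound for $j=J$ always holds. The first update sends at least $d-b$ eigenvalues to $1$, so $F_j(P_2)\le\gamma_j-\epsilon/8$.

Now fix $j<J$ and suppose that all the bounds hold at iteration $k$. Put
$$R=P(P+zI)^{-1},\qquad R'=R-\frac{P^{-1}}{1+z},\qquad v=\frac{\operatorname{tr}R}d,\qquad\ell=\frac{\operatorname{tr}A}{2k}.$$
Note that $0\preceq R'\preceq R\preceq I$. Call the step *typical* if $|u_i^\top Mu_{i'}-\mathbf 1_{i=i'}\operatorname{tr}M|\le d^{0.6}$ for all $i,i'$ and all $M\in\{I,R,R',A/\kappa\}$. By the Hanson–Wright inequality, this fails with probability at most $e^{-d^{0.1}}$.

Before projection, the new matrix is $P^{1/2}(I+D)P^{1/2}$. On a typical step,
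$$D=b^{-1}\sum_i\ell_iu_iu_i^\top-\ell_0I,\qquad\ell_0,\dots,\ell_b\in[0.9\ell,1.1\ell].$$

*Case 1: $\ell\ge1/3$.* The new matrix is at most $0.7P$ plus a matrix of rank $b$. The function $L$ is decreasing and convex in $\log z$, and $1/0.7\ge4^{1/4}$. By interlacing, the new value of $F_j$ is at most
$$\tfrac34L(z)+\tfrac14L(4z)+\tfrac2z+\tfrac bd\log(1+\kappa)\le\gamma_j-\epsilon/8.$$

*Case 2: $\ell<1/3$.* Put $g=\min\{\ell,\ell^2d/b\}$, $\xi=\operatorname{tr}(R'D)/d$ and $\omega(x)=x-\log(1+x)\ge0$. We have $(I+D)^{-1}=I-D+D^2(I+D)^{-1}$ and $\operatorname{tr}(D^2(I+D)^{-1})\le5gd$. So the change in $F_j$ is at most
$$\xi-d^{-1}\operatorname{tr}\omega(R^{1/2}DR^{1/2})+5g/z,\qquad\text{with }|\xi|\le3\ell d^{-0.4}.\tag{D.6}$$
If $F_j\le\gamma_j-\epsilon/2-2/z$, the new value is again at most $\gamma_j-\epsilon/8$.

Otherwise, convexity gives
$$v\log4\ge L(z)-L(4z)\ge64\cdot2^{-j}+\epsilon/2-3/z.$$
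Hence $v\ge\epsilon/4$ and $v^2\ge900/z$. The matrix $R^{1/2}DR^{1/2}$ then has $b$ eigenvalues that are at least $\ell dv/(2b)$. Since $\omega(x)\ge\frac14\min\{x,x^2\}$ for $x\ge0$, the middle term of (D.6) is at most $-gv^2/16$.

Moreover,
$$\mathbb E\xi\le\frac{\operatorname{tr}(RA)}{kd}\le\frac{\kappa}{kz}\le\frac gz,$$
where the last step uses $\ell\ge c_1\kappa d/(2k)$ and $k\le c_2\kappa d^3/b$. Conditioning on a typical step changes this mean by a superpolynomially small amount. So the change in $F_j$ is bounded by a variable with range $6\ell d^{-0.4}$ and mean at most $-gv^2/20\le-\ell^2\epsilon^2/320$. By Hoeffding's lemma, $e^{\sqrt dF_j}$ does not increase in conditional expectation.

In every case, a typical step increases the conditional expectation of $\exp(\sqrt d(F_j-\gamma_j))$ by at most $e^{-\sqrt d\,\epsilon/8}$. Stop at the first violation of any bound. There are polynomially many steps and $1/\epsilon=\mathcal O(\log d)$. Markov's inequality, with a union bound over $j$ and over atypical steps, completes the proof. ∎
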